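\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Necessary and Sufficient Controllability Conditions for Potential-Free Mechanisms with One Unactuated Joint and Unlimited Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient controllability conditions for mechanisms that have one unactuated joint and move without potential forces or friction. The conditions involve one quadratic form $B$, computed from the inertia matrix, and need no nondegeneracy assumption. There are three results. 1) For any smooth inertia matrix and unlimited torque, controllability inside a prescribed region of joint space is equivalent to a condition on where $B$ takes each sign. When it holds, any state can be reached from any other in arbitrarily short time, even if gravity and viscous friction are added. 2) For an analytic inertia matrix, a sign condition characterizes the equilibria from which all nearby states can be reached by small maneuvers, provided that time or torque is unlimited. For algebraic mechanisms this condition is decidable. 3) When time and torque are both limited, no effective criterion exists. There is a single horizontal closed-chain linkage, with one unactuated degree of freedom, whose small-time local controllability is undecidable as a function of its payload masses.
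\end{abstract}

\section{Introduction}
Mechanisms with one unactuated joint form the simplest class of underactuated systems. They include an arm with a failed motor, a planar biped standing on a point foot, and the pendubot. Without potential forces or friction, their linearization at an equilibrium is never controllable. Two nonlinear questions then come before any controller design. Can the mechanism move between arbitrary states within the region left free by obstacles and joint limits? Can a small change of state be made by a small maneuver?

For horizontal planar arms, the work in \cite{KY} used time reversal to relate global controllability to actuation of the base joint. The work in \cite{LSAT,BLy} planned collision-free motions along decoupling vector fields. Chen and Goodwine \cite{CG} computed the coefficients $P_{ab}$ of the third-order Lie brackets for $N$ links. Using Sussmann's theorem \cite{Su87}, they obtained small-time local controllability (STLC) at the equilibria where $P_{aa}=0\ne P_{ab}$ for some $a\neq b$.

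For general mechanical systems, the work in \cite{LM} gave sufficient conditions in terms of symmetric products, and \cite{CM} studied their necessity when one control is missing (see Remark~\ref{rem:CM}). The work in \cite{BLe} expressed the low-order conditions through a quadratic form. With one unactuated joint, the system is STLC where this form is indefinite and is not STLC where it is definite. The work in \cite{NHG} used the same form to bring a moving system to rest. For nonlinear systems at large, NP-hardness results appear in \cite{So,Ka}, and \cite{Ma} surveys the recent bracket conditions.

The degenerate equilibria are thus left open, as are regions in which the form is definite at some points and changes sign at others. This paper treats both for every mechanism in the class. Section~\ref{sec:model} introduces the model. Sections~\ref{sec:region} and~\ref{sec:local} answer the two questions above, for smooth and analytic inertia matrices respectively. Section~\ref{sec:closed} shows that the local answer has no effective counterpart when time and torque are both limited.

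Several ingredients are borrowed. Integration of the passive equation along a prescribed path comes from virtual constraints \cite{SPC}, and positively transverse curves are standard in the study of plane fields \cite{ET}. Perturbing a closed motion is Coron's return method \cite{Co}, and the stability of reachability under perturbation goes back to \cite{Su76}. The linkage uses a local form of Kempe's construction \cite{Ke,KM}. Detecting integers by periodic functions or singular differential equations follows \cite{Ri,DL}.

\section{Introduction to the Model and Its Controllability}
\label{sec:model}
Let $Q$ be a connected open subset of a product of $N\ge2$ lines and circles. Write $q=(z,x)\in Q$, where $z=q_1$ is unactuated and $x=(q_2,\dots,q_N)$ is actuated. The inertia matrix $M(q)$ is smooth and positive definite. There is no potential and no friction unless stated. Repeated indices are summed, with $i,j\ge1$ and $a,b\ge2$.

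The Lagrange equation of the unactuated joint is
\begin{equation}
\label{eq:passive}
\dot p=K,\qquad p=M_{1j}\dot q_j,\quad K=\tfrac12\,\partial_zM_{ij}\,\dot q_i\dot q_j .
\end{equation}
All curves are assumed to have Lipschitz velocity. A \emph{motion} is a curve in $Q$ that satisfies (\ref{eq:passive}). The other Lagrange equations give the torque $\tau$ as $\bar M\ddot x$ plus a term quadratic in $\dot q$, where $\bar M_{ab}=M_{ab}-M_{1a}M_{1b}/M_{11}$ is positive definite. We may therefore take $u=\ddot x$ as the input. Then
\begin{equation}
\label{eq:state}
\dot z=A(q)\dot x+\frac{p}{M_{11}},\qquad
\dot p=B_q(\dot x)+p\,\ell(q,\dot q),
\end{equation}
where $A_a=-M_{1a}/M_{11}$, $\ell$ is linear in $\dot q$, and
\begin{equation*}
B_q(v)=\tfrac12\,\partial_z\bar M_{ab}(q)\,v_av_b .
\end{equation*}
The coefficients of \cite{CG} are $P_{ab}=-2B_{ab}/M_{11}$. Define the open sets
\begin{equation*}
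S^\pm=\{q\in Q\mid \pm B_q(v)>0\text{ for some }v\}.
\end{equation*}

A curve, not necessarily a motion, is \emph{horizontal} if $p=0$ along it and \emph{positive} if $p>0$ along it. The \emph{leaf} $L(q)$ consists of the endpoints of horizontal curves in $Q$ that start at $q$. The set $I^+(q)$ is defined likewise with positive curves, and $I^-(q)$ with curves along which $p<0$. These sets depend only on the first row of $M$ and involve no dynamics.

Two symmetries will be used often. If $q(t)$ is a motion, so is $q(\lambda t)$ for every real $\lambda\ne0$, with $u$ and $\tau$ multiplied by $\lambda^2$. In particular, motions can be reversed. The \emph{reflection} of coordinates $z\mapsto-z$ changes the signs of $p$ and $B$. It exchanges $S^+$ with $S^-$ and $I^+$ with $I^-$.

We distinguish three notions.
\begin{itemize}
\item The system is \emph{controllable in $Q$} if a motion leads from any state to any other.
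\item It is \emph{locally controllable} (LC) from $q_0$ if, for every neighborhood $U$ of $q_0$, the motions in $U$ that start at $(q_0,0)$ reach a neighborhood of $(q_0,0)$.
\item It is \emph{STLC} from $q_0$ if, for every $T>0$, the motions from $(q_0,0)$ with $|\tau|\le1$ and duration at most $T$ reach a neighborhood of $(q_0,0)$.
\end{itemize}
For short motions from rest, a bound on $\tau$ gives a bound on $u$ and conversely. By time scaling, the size of the bound does not matter. We therefore test STLC with $|u|\le1$.

\begin{theorem}[Chow and Nagano, from \cite{Ch,Na}]
\label{thm:nagano}
Let $M$ be analytic and $Y_a=\partial_{x_a}+A_a\partial_z$. If the $Y_a$ and their iterated brackets span $\mathbb R^N$ at $q$, then $L(q)$ is open. Otherwise $L(q)$ is an immersed analytic \emph{integral hypersurface}, that is, one tangent to all the $Y_a$.
\end{theorem}

\begin{theorem}[from \cite{Mat,Soa}]
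\label{thm:dprm}
Let $W_1,W_2,\dots$ be the standard list of the recursively enumerable subsets of $\mathbb N$. There is an integer polynomial $R(\mu,y_0,\dots,y_k)$ such that an integer $y_0$ lies in $W_\mu$ if and only if $R=0$ for some integers $y_1,\dots,y_k$. The set $\{\mu\mid W_\mu\text{ is infinite}\}$ is $\Pi^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.
\end{theorem}

\section{Controllability in a Region}
\label{sec:region}
\subsection{Starting and Stopping}
We first show that every positive curve can be followed exactly.

\begin{lemma}
\label{lm:follow}
Let $c:[\sigma_0,\sigma_1]\to Q$ be positive, and let $p_c,K_c$ be the values of $p,K$ at $(c,c')$. Put
\begin{equation}
\label{eq:nu}
\nu(\sigma)=\frac{p_c(\sigma_0)}{p_c(\sigma)}\exp\int_{\sigma_0}^{\sigma}\frac{K_c}{p_c}.
\end{equation}
If $\dot\sigma=\nu(\sigma)$, then $c(\sigma(t))$ is a motion with initial velocity $c'(\sigma_0)$ and final velocity $\nu(\sigma_1)c'(\sigma_1)$.
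\end{lemma}

\begin{proof}
The function $\nu$ is positive and Lipschitz. Along $c(\sigma(t))$ we have $p=\nu p_c$, and thus $\dot p=\nu(\nu p_c)'=\nu^2K_c=K$.
\end{proof}

\begin{lemma}
\label{lm:flex}
The relation $q'\in I^+(q)$ is open and transitive. The positive curve from $q$ to $q'$ can be given any initial and final velocities with $p>0$. Moreover, $L(q)\subset\overline{I^\pm(q)}$.
\end{lemma}

\begin{proof}
Positivity survives $C^1$-small perturbations, which gives openness. To change the initial velocity of $c$ from $v_0$ to $v$, use
\begin{equation*}
c(\sigma)+\epsilon\,\phi(\sigma/\epsilon)(v-v_0),
\end{equation*}
where $\phi$ is smooth with compact support, $\phi(0)=0$, $\phi'(0)=1$ and $-\delta\le\phi'\le1$. On the modified part, the position is within $O(\epsilon)$ of $q$, and the velocity is within $O(\epsilon)$ of the segment $\{v_0+s(v-v_0)\mid-\delta\le s\le1\}$. For small $\delta$ we have $p>0$ on this segment, so the new curve is positive for small $\epsilon$. The final velocity is changed in the same way. Matching velocities gives transitivity.

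Finally, a horizontal curve solves $z'=Ax'$. Keep $x(\sigma)$ and solve $z'=Ax'\pm\epsilon$ instead. The new curve has $\pm p>0$, and its endpoint tends to the old one as $\epsilon\to0$.
\end{proof}

\begin{lemma}
\label{lm:start}
If $q\in S^\pm$, there are arbitrarily small motions from $(q,0)$ that end with $\pm p>0$. In general, some motion from $(q,0)$ reaches $p\ne0$ if and only if $L(q)$ meets $S^+\cup S^-$.
\end{lemma}

\begin{proof}
The constant input $u=v$ gives $p(t)=B_q(v)t^3/3+O(t^4)$, which proves the first claim.

Suppose a horizontal curve joins $q$ to $q'\in S^+\cup S^-$. Parametrize it to start and end at rest, and apply its $\ddot x$ as the input. The motion follows the curve for as long as $p=0$. Hence either $p$ becomes nonzero, or the motion arrives at $(q',0)$ and the first claim applies.

Conversely, if $B=0$ on $L(q)$, every horizontal curve from $q$ solves (\ref{eq:state}). By uniqueness, $p\equiv0$ for every input.
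\end{proof}

\begin{lemma}
\label{lm:stop}
A state $(q,v)$ with $p>0$ can be brought to rest if and only if $I^+(q)$ meets $S^-$. A state with $p<0$ can be brought to rest if and only if $I^-(q)$ meets $S^+$.
\end{lemma}

\begin{proof}
By reflection it suffices to consider $p>0$. Let $q^*\in I^+(q)\cap S^-$. Lemma~\ref{lm:start} gives a small motion from $(q^*,0)$ to a state $(q',-v')$ with $p<0$, and $q'\in I^+(q)$ by openness. Lemmas~\ref{lm:follow} and~\ref{lm:flex} give a motion from $(q,v)$ to $(q',\nu v')$ for some $\nu>0$. The small motion, reversed and scaled by $\nu$, leads from there to $(q^*,0)$.

Conversely, suppose a motion from $(q,v)$ first has $p=0$ at time $t_1$. Then $q(t)\in I^+(q)$ for $0<t<t_1$. If $I^+(q)$ missed $S^-$, we would have $\dot p\ge p\ell$ on this interval, and hence $p(t_1)>0$.
\end{proof}

An \emph{excursion} from $q_0$ is a motion that starts at $(q_0,0)$, ends at rest, and has $p\not\equiv0$. The \emph{cost} of a motion of duration $T$ is $T^2\|u\|_\infty$, which is invariant under time scaling.

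\begin{lemma}
\label{lm:loop}
Given an excursion from $q_0$, let $u_0$ produce the excursion followed by its reverse. Then $u_0$ belongs to a family of inputs $u_\eta$ of durations $T_\eta$, indexed by a closed ball about $0\in\mathbb R^{2N}$, with the following properties.
\begin{itemize}
\item The map from $\eta$ to the state reached from $(q_0,0)$ is a diffeomorphism onto a neighborhood of $(q_0,0)$.
\item $T_\eta$ and $u_\eta\in L^1$ depend continuously on $\eta$, and $\|u_\eta\|_\infty\le2\|u_0\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar q$ be the motion produced by $u_0$. Since it contains its own reverse, $p>0$ on some interval $[t_1,t_2]$. Take a smooth $\chi$ equal to $0$ near $t_1$ and to $1$ near $t_2$. For small $\eta=(\eta_1,\eta_2)$, the curve
\begin{equation*}
c_\eta(\sigma)=\bar q(\sigma)+\chi(\sigma)\big(\eta_1+(\sigma-t_2)\eta_2\big)
\end{equation*}
is positive on $[t_1,t_2]$. Its function $\nu_\eta$ from (\ref{eq:nu}) depends continuously on $\eta$ in $W^{1,\infty}$. Also $\nu_0\equiv1$, because $\bar q$ is a motion.

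Follow $\bar q$ until $t_1$, and then follow $c_\eta$ by Lemma~\ref{lm:follow}. Scale the speed of this whole motion by $1/\nu_\eta(t_2)$. It still starts at $(q_0,0)$, and it now ends exactly at $(\bar q(t_2),\dot{\bar q}(t_2))+\eta$. From there, apply the part of $u_0$ after $t_2$. Its flow is a local diffeomorphism, which gives the first property.

The input $u_\eta$ differs from $u_0$ by a time change that is continuous in $\eta$ in $C^1$, and by factors and added terms that are continuous in $\eta$ in $L^\infty$. This gives the second property on a small ball.
\end{proof}

\begin{corollary}
\label{cor:exc}
The system is LC from $q_0$ if and only if every neighborhood of $q_0$ contains an excursion from $q_0$. It is STLC if and only if there are excursions from $q_0$ of arbitrarily small cost. The property LC is unchanged if an arbitrary positive bound is imposed on the duration alone, or on the torque alone.
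\end{corollary}

\begin{proof}
If the reachable states form a neighborhood of $(q_0,0)$, they include two states $(q_0,\pm v)$ with $p\neq0$. The motion to one, followed by the reverse of the motion to the other, is an excursion. This proves necessity in both cases.

For sufficiency, apply Lemma~\ref{lm:loop}. In the STLC case, first scale the excursion so that $\|u\|_\infty=1/2$. The family in the lemma has bounded durations and torques, and a common time scaling makes either of them as small as desired.
\end{proof}

\subsection{The Criterion}
\begin{theorem}
\label{thm:global}
For a smooth inertia matrix and unlimited torque, the following are equivalent.

(a) The system is controllable in $Q$.

(b) For every $q\in Q$, the leaf $L(q)$ meets $S^+\cup S^-$, the set $I^+(q)$ meets $S^-$, and the set $I^-(q)$ meets $S^+$.

(c) Any state can be steered to any other within $Q$ in arbitrarily short time, and this remains true when any smooth force of the form $F_0(q)+F_1(q)\dot q$ is added.
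\end{theorem}

\begin{proof}
Clearly (c) implies (a). Lemmas~\ref{lm:start} and~\ref{lm:stop} show that (a) implies (b).

Assume (b). The same two lemmas give an excursion from every $q$. By Lemma~\ref{lm:loop}, all rest states near $(q,0)$ can be reached from $(q,0)$. Being joined by a motion is an equivalence relation on rest states, and we have shown that its classes are open. Since $Q$ is connected, any two rest states are joined.

Now fix states $(q_0,v_0)$ and $(q_1,v_1)$. Steer $(q_0,0)$ to $(q_1,0)$, and continue with the family of Lemma~\ref{lm:loop} at $q_1$. The final state $E(\eta)$ is a diffeomorphism of a closed ball, with $E(0)=(q_1,0)$.

The torques absorb the added forces at the actuated joints, so only the first components $f_0,f_1$ of $F_0,F_1$ matter. Write the desired motion as $\tilde q(t/\lambda)$ with $\lambda>0$. Then $\tilde q$ must go from $(q_0,\lambda v_0)$ to $(q_1,\lambda v_1)$ and satisfy
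\begin{equation*}
\dot p=K+\lambda^2f_0+\lambda f_1\dot{\tilde q}.
\end{equation*}
Let $E_\lambda(\eta)$ be the final state for this equation, started at $(q_0,\lambda v_0)$ with the inputs that define $E(\eta)$. By Gronwall's inequality, for small $\lambda$ these trajectories stay in $Q$, and the maps $E_\lambda$ are continuous and converge uniformly to $E$. The Brouwer degree of $E$ at $(q_1,0)$ is $\pm1$. Hence $E_\lambda(\eta)=(q_1,\lambda v_1)$ has a solution for every small $\lambda$. The resulting motion has duration $O(\lambda)$.
\end{proof}

\begin{corollary}
Suppose horizontal curves connect all points of $Q$. Then the system is controllable in $Q$ if and only if $B$ is neither positive semidefinite throughout $Q$ nor negative semidefinite throughout $Q$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:flex}, every $I^\pm(q)$ is dense. Thus (b) says that $S^+$ and $S^-$ are nonempty.
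\end{proof}

\subsection{Two-Link and $N$-Link Arms}
For the pendubot, with elbow angle $z$ and the constants of \cite{CG},
\begin{equation*}
p=\alpha_2\dot z+(\alpha_2+\beta_1\cos z)\dot x,\qquad
B=\frac{\beta_1^2\sin2z}{2\alpha_2}\,dx^2 .
\end{equation*}
Suppose $\alpha_2>\beta_1>0$, the shoulder turns freely, and the elbow is confined to an open interval. Every leaf crosses the whole interval. Theorem~\ref{thm:global} and Lemma~\ref{lm:flex} show that the pendubot is controllable if and only if the interval contains a multiple of $\pi/2$. Longer arms need no condition on the region.

\begin{corollary}
Consider a planar serial arm with $N\ge3$ revolute joints, of which only joint $m\ge2$ is unactuated. Suppose each link has positive length and mass, and has its center of mass on its axis, beyond its inner joint. Then statement (c) holds in every connected open $Q$.
\end{corollary}

\begin{proof}
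Let $V$ be the velocity of joint $m$, let $C$ be the first mass moment of links $m,\dots,N$ about that joint, and let $J$ be rotation by $\pi/2$. The only term of the kinetic energy that depends on $z$ is $V\cdot\dot C$, so $K=V\cdot J\dot C$. If the joints beyond $m$ are locked, these links have a common angular velocity $\omega$ and a moment of inertia $I$ about joint $m$. Then $\dot C=\omega JC$ and $p=V\cdot JC+I\omega$, and on such velocities
\begin{equation}
\label{eq:arm}
B=(V\cdot JC)(V\cdot C)/I .
\end{equation}
Since $I^\pm(q)$ are nonempty and open, it suffices to show that $S^+\cap S^-$ is dense and that $B$ vanishes identically on no leaf. Note that each leaf projects onto an open set of values of $x$.

If $m\ge3$, there is a dense open set of $x$ on which $C\ne0$ and $V$ can take any value. There (\ref{eq:arm}) is indefinite for every $z$, which gives both claims.

If $m=2$, let $\theta_1$ and $e_1$ be the angle and direction of the first link, and $l_1$ its length. On horizontal velocities, $B=l_1\dot\theta_1\,e_1\cdot\dot C$. This is indefinite whenever $e_1\cdot\dot C\ne0$ for a horizontal velocity with $\dot\theta_1=0$. On a dense open set of $x$ we have $C\neq0$, and some such velocity changes $|C|$. The corresponding $\dot C$ is nonzero and rotates with $z$, so $S^+\cap S^-$ is dense.

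Suppose $B=0$ on a leaf, and take a point of the leaf over this set of $x$. By (\ref{eq:arm}), along short horizontal curves from it either $C\parallel e_1$ throughout or $C\perp e_1$ throughout. In the first case, changing $|C|$ gives $e_1\cdot\dot C\ne0$, so $B$ is indefinite. In the second case, turning the base with the outer joints locked gives $\omega=0$, so $C$ stays fixed while $e_1$ turns. Both are contradictions.
\end{proof}

\section{Local Controllability}
\label{sec:local}
Let $M$ be analytic near $q_0=0$. For $q=(z,x)$ near $0$, follow the horizontal curve from $q$ over the straight segment from $x$ to $0$, and call its endpoint $(h(q),0)$. The function $h$ is analytic, with $h(z,0)=z$ and $\partial_zh>0$. Put
\begin{equation*}
\Sigma=\{h=0\},\qquad U_\epsilon=\{|h|<\epsilon,\ |x|<\epsilon\}.
\end{equation*}
If the brackets of the $Y_a$ do not span at $0$, Theorem~\ref{thm:nagano} shows that $\Sigma$ is the integral hypersurface through $0$.

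\begin{theorem}
\label{thm:local}
Let $M$ be analytic near $0$.

(i) If the $Y_a$ and their brackets span $\mathbb R^N$ at $0$, the system is LC from $0$ if and only if $0\in\overline{S^+}\cap\overline{S^-}$.

(ii) Otherwise, it is LC from $0$ if and only if $B$ does not vanish identically on $\Sigma$ near $0$, and
\begin{equation*}
0\in\overline{S^-\cap\{h>0\}}\quad\text{and}\quad0\in\overline{S^+\cap\{h<0\}}.
\end{equation*}

(iii) If $M$ is also semialgebraic and is given by a formula with rational coefficients, an algorithm decides whether the system is LC from $0$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Take $Q=U_\epsilon$. We claim that $I^+(0)$ meets $S^-$. In case (i), $L(0)$ is a neighborhood of $0$ and so meets the open set $S^-$. The claim then follows from Lemma~\ref{lm:flex}. In case (ii), take $q^*\in S^-$ with $\zeta=h(q^*)>0$. The segment from $0$ to $(\zeta,0)$ is positive, and $q^*\in L((\zeta,0))$. Lemma~\ref{lm:flex} again gives the claim. By reflection, $I^-(0)$ meets $S^+$.

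By openness, both properties hold with $0$ replaced by any point of a smaller connected neighborhood $U'$. In both cases the leaf of $0$ within $U'$ meets $S^+\cup S^-$. Lemma~\ref{lm:start} gives a motion in $U'$ that ends with $p\ne0$, and Lemma~\ref{lm:stop} brings it to rest in $U_\epsilon$. This is an excursion, so Corollary~\ref{cor:exc} applies.

\textbf{Necessity.} If $B\ge0$ near $0$, then (\ref{eq:state}) gives $p\ge0$ on every motion from rest that stays near $0$. Together with reflection, this proves necessity in (i).

In case (ii), if $B=0$ on $\Sigma$, then $p\equiv0$ by Lemma~\ref{lm:start}. Suppose next that $S^-$ misses $\{h>0\}$ in $Q=U_\epsilon$, with $\epsilon$ small. Along any curve,
\begin{equation*}
h'=\partial_zh\,\frac{p}{M_{11}}+(Y_ah)\,x_a' .
\end{equation*}
Since $\Sigma$ is integral, $Y_ah=O(|h|)$. Hence positive curves cannot leave $\{h>0\}$. By Lemma~\ref{lm:stop}, no state with $h>0$ and $p>0$ can be brought to rest. By reversal, no state with $h>0$ and $p<0$ can be reached from rest, so the system is not LC. Reflection gives the last condition.

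Part (iii) is proved in Appendix~\ref{app:decide}.
\end{proof}

\begin{remark}
Part (iii) covers mechanisms with revolute and prismatic joints whose parameters and reference posture are algebraic, wherever the chosen joints are regular coordinates. One replaces each angle, measured from the reference posture, by its sine.
\end{remark}

\section{Closed-Chain Model with Limited Torque}
\label{sec:closed}
By Corollary~\ref{cor:exc}, Theorem~\ref{thm:local} tolerates a limit on time or a limit on torque. We now show that no effective criterion tolerates both.

Identify the horizontal plane with $\mathbb C$. A \emph{dyadic linkage} starts from finitely many ground points and $N$ cranks, which are bars from $0$ to $e^{iq_1},\dots,e^{iq_N}$. Further vertices are added one at a time. Each is joined to two earlier vertices by two bars that are not collinear at $q=0$. All vertices lie in $\mathbb Q(i)$ when $q=0$.

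The joints are frictionless pins, every bar is a uniform rod of unit mass, and bars may pass over one another. Point masses, called \emph{payloads}, may be placed at vertices. Near $0$, the crank angles determine the linkage analytically. All cranks except the first are driven. We use the coordinates $z=\sin q_1$ and $x_a=\sin q_a$, in which $M$ is semialgebraic.

\begin{theorem}
\label{thm:undecidable}
There is a dyadic linkage, with sets of vertices $V_0,\dots,V_n$, that has the following property. For an integer $\mu\ge1$, place a payload of mass $\mu^j$ at each vertex of $V_j$. Then the linkage is LC from $0$ for every $\mu$, and it is STLC from $0$ if and only if $W_\mu$ is infinite. In particular, neither the values of $\mu$ for which it is STLC nor those for which it is not can be recursively enumerated.
\end{theorem}

The next lemma, proved in Appendix~\ref{app:link}, allows us to prescribe $B$.

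\begin{lemma}
\label{lm:realize}
Let $B^{(0)},\dots,B^{(n)}$ be quadratic forms with coefficients in $\mathbb Q[x]$. There is a dyadic linkage with sets of vertices $V_j$ such that, for any payload mass $m_j\geq0$ at each vertex of $V_j$,
\begin{equation}
\label{eq:realize}
A(0,x)=0,\qquad B_{(0,x)}=\sum_jm_jB^{(j)}(x).
\end{equation}
\end{lemma}

\subsection{The Quadratic Form}
Take $R$ from Theorem~\ref{thm:dprm}, with $k\ge1$, and multiply it by $2y_1-1$. This does not change its integer zeros. Let $d\geq1$ be the degree in $y$ of the new $R$. The actuated coordinates are
\begin{equation*}
x=(r,s,w,a,\xi)\in\mathbb R^3\times\mathbb R^{k+1}\times\mathbb C^{k+1}.
\end{equation*}
In the rest of this section $j=0,\dots,k$ is not summed implicitly, and $i$ is the imaginary unit. Let $\hat R=r^dR(\mu,a/r)$, which is a polynomial, and define
\begin{equation*}
\begin{aligned}
\omega_j&=(r^2+s^2)\,d\xi_j-8i\,a_j(r+\xi_j)\,ds,\\
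\Omega&=\textstyle\sum_j|\omega_j|^2+(s^2+|\xi|^2)(dr^2+|da|^2),\\
g&=(s-r)^2+|\xi|^2+\hat R^2+(wa_0-r)^2-r^{2d+10}.
\end{aligned}
\end{equation*}
The form $\Omega+g\,dw^2$ is a polynomial in $\mu$. Applying Lemma~\ref{lm:realize} to its coefficients gives one linkage for which, with the payloads of Theorem~\ref{thm:undecidable},
\begin{equation}
\label{eq:B}
A(0,x)=0,\qquad B_{(0,x)}=\Omega+g\,dw^2 .
\end{equation}

Negative momentum can be produced only near the set $\{g<0\}$. Reaching that set produces positive momentum, unless $\Omega$ vanishes along the way. The following functions measure this. For $r\ne0$, put $y=a/r$, $\theta=8\arctan(s/r)$ and
\begin{equation*}
\psi_j=(r+\xi_j)e^{-iy_j\theta}-r,\qquad\Psi_j=r^4\psi_j .
\end{equation*}
For $r=0$, put $\Psi=0$.

\begin{lemma}
\label{lm:psi}
Near $0$, the map $\Psi$ is differentiable and $|d\Psi(v)|^2\le C\,\Omega(v)$. If $W_\mu$ is finite, then $g\ge-|\Psi|^2$ near $0$.
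\end{lemma}

\begin{proof}
Since $\Psi=O(r^4)$, its differential exists and is zero where $r=0$. Let $r\ne0$. The terms of $d\psi_j$ in $d\xi_j$ and $ds$ add up to $e^{-iy_j\theta}\omega_j/(r^2+s^2)$. From $|\theta|\le8|s/r|$, $|\partial_r\theta|\le8|s|/r^2$ and $|y_j|\le1/|r|$, we get
\begin{equation*}
|\partial_r\psi_j|+|\partial_{a_j}\psi_j|\le\frac{C|s|}{|r|^3},\qquad
|\psi_j|\le|\xi_j|+\frac{8|s|}{|r|}.
\end{equation*}
Therefore
\begin{equation*}
|d\Psi_j|\le C\big(|\omega_j|+(|s|+|\xi|)(|dr|+|da|)\big),
\end{equation*}
which is the first claim.

Suppose $g+|\Psi|^2<0$ along a sequence of points tending to $0$. Then $r\ne0$, and each of
\begin{equation*}
|s-r|,\quad|\xi|,\quad|\hat R|,\quad|wa_0-r|,\quad|\Psi|
\end{equation*}
is less than $|r|^{d+5}$. The bounds on $\Psi$ and $\xi$ give $e^{-iy_j\theta}=1+O(|r|^d)$. The bound on $s-r$ gives $y_j\theta=2\pi y_j+O(|r|^{d+3})$. Hence $y=\bar y+O(|r|^d)$ for some $\bar y\in\mathbb Z^{k+1}$.

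Between $y$ and $\bar y$, the gradient of $R$ is $O(|r|^{1-d})$. Also $|R(\mu,y)|<|r|^5$. Thus the integer $R(\mu,\bar y)$ is $O(|r|)$, so it is eventually zero and $\bar y_0\in W_\mu$. Finally, $wy_0\to1$ and $w\to0$, so $|\bar y_0|\to\infty$. Therefore $W_\mu$ is infinite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undecidable}}
\begin{proof}
Wherever $g<0$, the form (\ref{eq:B}) is negative in the direction $w$ and positive in the direction $\operatorname{Re}\xi_0$. This happens for every small $w\neq0$ at the point with $r=s=w^2$, $a_0=w$, $a_1=w^2/2$ and all other coordinates zero. Here $\Sigma=\{z=0\}$ and the sets $S^\pm$ are open, so Theorem~\ref{thm:local}(ii) gives LC for every $\mu$.

\textbf{Case 1: $W_\mu$ is infinite.}
Take an integer zero $\bar y$ of $R(\mu,\cdot)$ with $\bar y_0$ large, and then take $\lambda>0$ small. Starting at $0$ and keeping $z=0$, make three rest-to-rest moves:
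\begin{enumerate}
\item move $w$ from $0$ to $1/\bar y_0$;
\item move $(r,a)$ along a segment from $0$ to $\lambda(1,\bar y)$;
\item move $s$ from $0$ to $\lambda$, with $\xi_j=\lambda(e^{i\bar y_j\theta}-1)$.
\end{enumerate}
In the first move $g=0$, in the second $s=\xi=0$, and in the third $\omega_j=0$. By (\ref{eq:B}), $p=0$ and $B(\dot x)=0$ throughout, so all three are motions. The first has cost $O(1/\bar y_0)$. The displacements in the other two are $\lambda$ times fixed curves, so their costs tend to zero with $\lambda$.

At the endpoint $x^*$ we have $\theta=2\pi$, $\xi=0$ and $g=-\lambda^{2d+10}<0$. Choose $v_\pm$ with $B_{(0,x^*)}(v_\pm)=\pm1$, and a smooth $\phi$ supported in $(0,1)$ with $\int\dot\phi^2=1$. For $\beta\in[0,2]$, continue with
\begin{equation*}
x(t)=x^*+\epsilon\phi(t)v_++\epsilon\beta\,\phi(t-1)v_-,\qquad0\le t\le2 .
\end{equation*}
By (\ref{eq:state}), $p(1)=\epsilon^2+O(\epsilon^3)$ and $p(2)=\epsilon^2(1-\beta^2)+O(\epsilon^3)$. For small $\epsilon$, the intermediate value theorem gives a $\beta$ with $p(2)=0$. The linkage then ends at rest.

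The four moves, each scaled to unit duration, form an excursion of arbitrarily small cost. By Corollary~\ref{cor:exc}, the linkage is STLC.

\textbf{Case 2: $W_\mu$ is finite.}
Consider a motion from rest at $0$, with $|u|\le1$ and small duration $T$. Write $g^\pm=\max(\pm g,0)$ and
\begin{equation*}
G(t)=\int_0^t\big(\Omega(\dot x)+g^+\dot w^2\big),\qquad
H(t)=\int_0^tB_{(0,x)}(\dot x).
\end{equation*}
The function $G$ is nondecreasing. By Lemma~\ref{lm:psi} and the Cauchy--Schwarz inequality,
\begin{equation*}
g^-(x(t))\le|\Psi(x(t))|^2\le CT\,G(t).
\end{equation*}
Since $|\dot w|\le T$, we get $\int_0^tg^-\dot w^2\le CT^4G(t)$. Hence $G/2\le H\le G$ for small $T$.

Let $p^*(t)=\max_{[0,t]}|p|$. By (\ref{eq:state}) and (\ref{eq:B}), both $\dot z$ and $\dot p-\dot H$ are $O(|z|+|p|)$. Gronwall's inequality gives $|z|\le CTp^*$, and then $|p-H|\le CTp^*$. For small $T$ this yields $p^*\le2G$ and
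\begin{equation*}
p\ge G/2-2CT\,G\ge0 .
\end{equation*}
The constants do not depend on the input. No state with $p<0$ is reached in short time, so the linkage is not STLC. The last statement of the theorem follows from Theorem~\ref{thm:dprm}.
\end{proof}

\begin{remark}
\label{rem:CM}
It follows that every computable list of checkable sufficient conditions for STLC misses some payloads of this linkage. The same is true of every such list of obstructions. For example, the existence of an input basis that passes the test of \cite{LM} can be certified from a finite jet of $M$, so it is not necessary for STLC. The equivalence stated in Theorem~5.2 and Remark~5.3 of the arXiv version of \cite{CM} therefore needs a further hypothesis, as a statement about STLC, at equilibria where $B$ vanishes.
\end{remark}

\section{Conclusions}
With one unactuated joint, a mechanism can follow any curve along which the passive momentum is nonzero. Controllability therefore reduces to creating and removing this momentum, and the signs of $B$ determine where each is possible. This gives a complete criterion in any region when torque is unlimited. For analytic models it also gives a complete local criterion when time or torque is unlimited.

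With both limited, the problem is undecidable for one planar linkage. That linkage has closed chains and a highly degenerate equilibrium, and the result makes no claim about STLC of serial arms. The necessity of the sign conditions was proved only without potential forces or friction.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:local}(iii)}
\label{app:decide}
We use the decidability of first-order statements over the reals and the computability of $C^1$ cylindrical cell decompositions \cite{BPR}. The difficulty is that $h$ need not be semialgebraic. All statements below concern germs at $0$.

Suppose $q\in U_\epsilon$ lies on an integral hypersurface. Its leaf in $U_\epsilon$ has dimension $N-1$ by Theorem~\ref{thm:nagano}, and it contains the level set of $h$ through $q$. Hence $Y_ah(q)=0$ for all $a$. It follows that $h$ is constant on every connected integral hypersurface.

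For an analytic semialgebraic function $f\not\equiv0$, let $Z(f)$ be the set of points near which $\{f=0\}$ is a $C^1$ integral hypersurface. This is a computable semialgebraic set. It has finitely many components in a small ball, and $h$ is constant on each, so $Z(f)\subset\Sigma$ near $0$.

If $0\in\overline{Z(f)}$, analyticity shows that $\Sigma$ is integral and that $f=0$ on $\Sigma$. Conversely, these two properties imply $\overline{Z(f)}=\Sigma$, because $\{f=0\}$ is a $C^1$ hypersurface outside a set of dimension at most $N-2$.

Put $f_1=\sum B_{ab}^2$ and $f_2=\sum|[Y_a,Y_b]|^2$. If $f_1\equiv0$ or $0\in\overline{Z(f_1)}$, the system is not LC. Otherwise only the closure conditions of the theorem remain to be tested.

\textbf{Case 1: $f_2\not\equiv0$.}
The function $f_2$ vanishes on every integral hypersurface. If $0\notin\overline{Z(f_2)}$, part (i) applies. Otherwise part (ii) applies, and $\Sigma=\overline{Z(f_2)}$ and its two sides are known semialgebraic sets. In both situations the conditions are first-order statements.

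\textbf{Case 2: $f_2\equiv0$.}
By the Frobenius theorem, every point lies on an integral hypersurface. Thus $dh(v)$ is a positive multiple of $p(q,v)$. By reflection, it suffices to decide whether the maximum of $h$ on $\overline{S^-}\cap\{|q|=\rho\}$ is positive for arbitrarily small $\rho>0$.

Partition $\overline{S^-}$ into $C^1$ cells. On each, $|q|$ has only finitely many critical values. Let $X$ be the set of points $q$ at which $p(q,v)=0$ for all $v$ tangent to the cell of $q$ and orthogonal to $q$. The set $X$ is semialgebraic and contains every maximizer for small $\rho$.

Partition $X$ into $C^1$ cells that refine the previous ones and are cylindrical over $\rho=|q|$. Each slice of such a cell is connected and $dh$ vanishes along it, so $h$ is constant on it. In each cell that lies over an interval $(0,\rho_0)$, choose a semialgebraic arc $c(\rho)$ with $|c(\rho)|=\rho$. The maximum is attained on one of these finitely many arcs.

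The function $p(c,c')$ is semialgebraic, so it has a constant and computable sign for small $\rho$. Since $h(c(\rho))\to0$, this is also the sign of $h(c(\rho))$. The answer is yes exactly when one of these signs is positive. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:realize}}
\label{app:link}
Call a germ $f(q)\in\mathbb C$ \emph{drawable} if it is the position of a vertex of a dyadic linkage. Constants in $\mathbb Q(i)$ and the tips $e^{iq_j}$ are drawable. So is any continuous germ with value in $\mathbb Q(i)$ at $0$ that keeps constant distances from two drawable germs and is not collinear with them at $0$. We call it an \emph{elbow} between them. If the two germs differ at $0$, an elbow exists through every rational point off their line.

\subsubsection{Translation}
Let $a,b,c$ be drawable, with $|b-a|$ a nonzero constant and $c(0)\ne a(0)$. Take an elbow $v$ between $a$ and $c$ whose bars are not parallel to $b-a$ at $0$. Then $v+b-a$ is an elbow between $v$ and $b$, and $c+b-a$ is an elbow between $c$ and $v+b-a$. Thus $c+b-a$ is drawable. If $c(0)=a(0)$, translate twice, passing through a constant.

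\subsubsection{Linear combinations}
Let $f$ be drawable and $\lambda\in\mathbb Q(i)\setminus\mathbb R$. Take a constant $o\ne f(0)$ and an elbow $v$ between $o$ and $f$. The points $o+\lambda(v-o)$ and $v+\lambda(f-v)$ are apexes of rigid triangles on the two bars, so they are drawable. By translation, $c+\lambda(f-o)$ is drawable for every drawable $c$, and hence so is $c+\lambda f$. A real $\lambda$ is a sum of two nonreal ones. The drawable germs thus form a vector space over $\mathbb Q(i)$.

\subsubsection{Products}
Let $f(0)\ne0$. Take an elbow $v$ between $0$ and $f$ with $|v|\ne|f-v|$. Its mirror image $v'=f\bar v/\bar f$ is also an elbow, and
\begin{equation*}
v+v'=f+\big(|v|^2-|f-v|^2\big)/\bar f .
\end{equation*}
Hence $\iota(f)=1/\bar f$ is drawable. So is $1/f=1-\iota(\iota(f-1)+1)$, where we first replace $f$ by $2f$ if $f(0)=1$. For a large rational $c$, the identity
\begin{equation*}
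\frac1{f-c}-\frac1{f+c}=\frac{2c}{f^2-c^2}
\end{equation*}
shows that squares, and therefore products, are drawable. Thus $e^{-iq_1}$ can be drawn from the first crank alone, and every polynomial in $\mathbb Q[z,x]$ is drawable.

\subsubsection{Payloads}
Fix $j$ and write $\beta=B^{(j)}$ as a symmetric matrix. Let $V_j$ consist of vertices with the real positions
\begin{equation*}
x_a+z\,(\beta x)_a\qquad\text{and}\qquad\tfrac12x_ax_b-z\,\beta_{ab},
\end{equation*}
one for each $a$ and one for each ordered pair $(a,b)$. Write these positions as $\varphi_l(x)+z\gamma_l(x)$. Symmetry of $\beta$ gives $\sum_l\gamma_l\,d\varphi_l=0$. Differentiating this identity along a constant vector $v$ gives
\begin{equation*}
\sum_ld\gamma_l(v)\,d\varphi_l(v)=-\sum_l\gamma_l\,\nabla^2\varphi_l(v,v)=\beta_{ab}v_av_b .
\end{equation*}
The payloads on $V_j$ have kinetic energy
\begin{equation*}
\tfrac12m_j\sum_l(\dot\varphi_l+z\dot\gamma_l+\gamma_l\dot z)^2 .
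\end{equation*}
At $z=0$, they contribute nothing to $M_{1a}$, and they contribute $m_j\beta_{ab}$ to $\frac12\partial_zM_{ab}$.

\subsubsection{Masses of the bars}
Build a linkage that draws all the $V_j$. Separately, draw $e^{-iq_1}$ from the first crank alone. The bars of this second part contribute only to $M_{11}$. Then add a copy of the first part, without payloads, attached to $e^{-iq_1}$ in place of $e^{iq_1}$ and to the same driven cranks.

A vertex of the copy has at $(z,x)$ the position that its original has at $(-z,x)$. The bars of the original and of the copy, together with the cranks, therefore have a kinetic energy invariant under $(z,\dot z)\mapsto(-z,-\dot z)$. Their contribution to $M_{1a}$ is odd in $z$, and their contribution to $M_{ab}$ is even in $z$.

In total, $M_{1a}(0,x)=0$ and $\frac12\partial_zM_{ab}(0,x)=\sum_jm_jB^{(j)}_{ab}(x)$. Since $M_{1a}M_{1b}=O(z^2)$, this is (\ref{eq:realize}). \hfill$\blacksquare$

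\end{document}
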